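# The cheapest way through a traffic light

Claude

*Autonomous unpublished manuscript*

**Abstract.** A car cruises towards a red light that will turn green at a random time with non-increasing density. Balázs, Crane and Tallis minimised the expected delay for constant acceleration and braking limits, and described the answer as the surface of a liquid in a tank. We allow speed-dependent limits and general running costs that are convex in the acceleration. This covers time, fuel, drag, regenerative braking and discomfort, and the problem is no longer convex in the velocity. We prove that the optimal trajectory is unique for every such car if and only if the waiting time has non-increasing hazard rate. In that case a first-order balance of forces guarantees global optimality, and the optimal speed rises with the distance to the light, as a liquid level would. Without coasting, these conclusions hold for every non-increasing density. We also show that the sudden switch to maximum braking survives speed-dependent limits and a fuel price, but not a strictly convex discomfort cost. Explicit solutions with rolling resistance are given for Uniform and Exponential lights. The main idea is to describe a trajectory by the expected time it spends below each speed.

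**MSC2020 subject classification:** 49K30, 49K45, 90B20.

## 1 Introduction

### 1.1 The problem

You are cruising along an empty road at speed $V$ when a red light comes into view at distance $d$. You know only the distribution of the time $T$ at which it will change. You would like to get home soon, but you also pay for fuel, and your passengers dislike being thrown about. Your engine pulls better at some speeds than at others, and the tyres and the air slow you down when you lift your foot.

> Which approach to the light minimises the expected cost of the journey, and how can you recognise it?

At speed $v$ and acceleration $\dot v$ you pay $\ell(v,\dot v)$ per second, and you must keep $-b(v)\le\dot v\le a(v)$. Here are some cases to keep in mind.

1. You care only about time, so $\ell=1$. With constant limits $a=\alpha$ and $b=\beta$, this is the problem of Balázs, Crane and Tallis [1].
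2. You also pay for kinetic energy, so $\ell=1+\nu v\,(\dot v)_+$. This cost and speed-dependent limits are both left open in [1, §1.3].
3. There is a resistance $r(v)$, so $\ell=1+\nu v\,(\dot v+r(v))_+$. Now coasting is an alternative to braking. We call this the *standard car*.
4. Part of the braking energy is refunded, or a discomfort term such as $\dot v^2$ is added.

### 1.2 The solution

Slice the region under the graph of $v$ into horizontal layers, one for each speed. The free end of each layer feels a pressure. The integral of this pressure over the layers below speed $c$ is a *thrust*, and the thrust determines how hard to decelerate at speed $c$. A trajectory that obeys its own thrust is an *equilibrium* (Definition 4.3).

Section 1.4 gives the precise definition of a car, the standing assumptions on $T$, and the range $(d_0,d_1)$ of non-trivial distances.

**Theorem 1.1.** *For every car and every $d\in(d_0,d_1)$, an optimal trajectory exists. Every optimal trajectory is non-increasing, covers distance exactly $d$, and is an equilibrium. The following conditions on the distribution of $T$ are equivalent.*

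*(a) The hazard rate of $T$ is non-increasing.*

*(b) For every car and every $d\in(d_0,d_1)$, the optimal trajectory $v_d$ is unique.*

*(c) For every car, every equilibrium is optimal for the distance it covers.*

*When they hold, the minimal cost is strictly convex in $d$, and $v_d(t)$ is non-decreasing in $d$ for every $t$.*

The last assertion is the tank picture of [1]: pouring in more distance never lowers the surface anywhere. Condition (a) holds for Exponential distributions and their mixtures. It fails for the Uniform distribution, but many cars do not need it. Say that a car has *linear braking cost* if $\ell(c,\cdot)$ is affine on $[-b(c),0]$ for each $c$. Cases 1 and 2 are of this kind, whatever the functions $a$ and $b$.

**Theorem 1.2.** *For a car with linear braking cost, no condition on the hazard rate is needed. The optimal trajectory is unique and non-decreasing in $d$, the minimal cost is strictly convex, and every equilibrium is optimal.*

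For an arbitrary car at a Uniform$(0,q)$ light, we show that an equilibrium is the unique optimum provided that it stops before time $q-t_*$. The constant $t_*$ is explicit and depends only on the car (Proposition 6.1).

The authors of [1] found that an optimal driver may jump from moderate to maximum braking, and expected this to persist in more realistic models. Theorem 4.6 confirms this for linear braking costs and rules it out for strictly convex ones. Sections 6 and 7 give explicit optimal trajectories for the standard car.

### 1.3 What the model leaves out

Our car starts at its cruising speed, whereas [1] allows any initial speed. We place no limit on the jerk. The light stays green once it has changed, and the destination is far away.

If $T$ is bounded, we require the driver to be able to stop even if the light fails to change on schedule. This is the convention of [2]. It is more cautious than that of [1], and the two agree when $T$ is unbounded.

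### 1.4 The general setting

As in [1], $T$ has finite mean and a bounded non-increasing density $f$, which we take right-continuous. These are the residual times of stationary renewal processes with finite-variance gaps. Put
$$G(t)=\mathbb P(T>t),\qquad U(t)=\int_t^\infty G(s)\,ds,\qquad q=\sup\{t:G(t)>0\}.$$
Both $G$ and $U$ are convex, non-increasing and Lipschitz. On $[0,q)$ they are strictly decreasing, and $U$ is strictly convex. The *hazard rate* is $\rho=f/G$ on $[0,q)$. If it is non-increasing then it is bounded, so $q=\infty$.

A *car* consists of:

- a cruising speed $V>0$;
- Borel functions $a,b$ on $[0,V]$, bounded above and below by positive constants;
- a bounded Borel cost $\ell(c,z)$, continuous and convex in $z\in[-b(c),a(c)]$, that satisfies (1.1) below.

Let $\kappa=\ell(V,0)/V$, and let $j(c)$ be the right derivative of $\ell(c,\cdot)$ at $0$. Write
$$\ell(c,z)=\kappa c+j(c)z+h(c)+\varphi(c,z),\qquad h(c)=\ell(c,0)-\kappa c.$$
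Then $\varphi$ is bounded, non-negative and convex in $z$, with $\varphi(c,0)=0$. We assume that
$$h(c)=\int_c^V k(x)\,dx,\qquad\text{with $k$ bounded and positive on }(0,V).\tag{1.1}$$
This says that steady driving gets better as the speed approaches $V$. It holds, for example, if $\ell(\cdot,0)$ is positive, convex and $C^1$, and $V$ is the unique minimiser over $(0,V]$ of the cost per metre $\ell(c,0)/c$.

The terms $\kappa v$ and $j(v)\dot v$ integrate to constants over any journey of given length that starts and ends at speed $V$. We therefore define the cost of a long journey as
$$\int_0^\infty\bigl[h(v)+\varphi(v,\dot v)\bigr]dt.\tag{1.2}$$

A *trajectory* is an integrable Lipschitz function $v:[0,\infty)\to[0,V]$ with $v(0)=V$ and $-b(v)\le\dot v\le a(v)$ a.e. The car follows $v$ until time $T$ and then continues as cheaply as possible. A trajectory is *optimal for $d$* if it minimises the expectation of (1.2) subject to $\int_0^\infty v\le d$. Finally, set
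$$d_0=\int_0^V\frac{c}{b(c)}\,dc,\qquad d_1=d_0+Vq .$$
For $d<d_0$ the car cannot stop in time. For $d\ge d_1$ it can keep cruising until the light changes.

### 1.5 Related work

The closest work is [1], which traces the question to Pálvölgyi and a first answer to Carneiro, both on MathOverflow. In that model the action is a strictly convex quadratic in $v$. The liquid analogy, and the reading of a maximum braking phase as a plate in mechanical equilibrium, are taken from [1].

Fuel costs with a random switching time have been treated by dynamic programming, by Lawitzky, Wollherr and Buss [5] and by Typaldos and Papageorgiou [11]. The latter develop faster iterative methods, and point out that their corridor iteration need not reach the global optimum. Gaspard and Vladimirsky [2] solve Hamilton–Jacobi–Bellman equations numerically for an uncertain green phase. Cruising, coasting and braking phases are classical in deterministic train control; see [3] and its references. We know of no earlier uniqueness or sufficiency theorem for the non-convex problem with a random switching time.

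Several of our tools are borrowed. Lemma 2.2 is a weighted rearrangement inequality of Pólya–Szegő type. Occupation measures are a standard way to relax control problems [12]; here we show that, under (a), a mixture can be replaced by a single trajectory. Averaging inverse functions is one-dimensional displacement interpolation [7]. Corollary 4.2 uses Topkis's lattice argument [10]. The balance of forces in Theorem 4.6 resembles Myerson's ironing [9], and general junction conditions for singular arcs go back to McDanell and Powers [8].

## 2 The action integral in layers

We repeatedly use the area formula: for Lipschitz $v$ and Borel $g\ge0$,
$$\int g(t)\,|\dot v(t)|\,dt=\int\sum_{t:\,v(t)=c}g(t)\,dc .$$
In particular, for a.e. $c$, at every time when $v=c$ the derivative $\dot v$ exists, is non-zero and obeys the constraints.

Suppose the light turns green when the speed is $c$. The least remaining cost is
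$$H(c)=\int_c^V w(x)\,dx,\qquad w(x)=\inf_{0<z\le a(x)}\frac{h(x)+\varphi(x,z)}{z}.$$
Indeed, a continuation of finite cost must cross every speed in $(c,V)$ upwards, so it costs at least $H(c)$ by the area formula. Equality is attained by using, at each speed $x<V$, the largest minimising $z$. Note that $w$ is bounded. The expected cost of a trajectory is thus the action
$$S(v)=\int_0^\infty\Bigl(G(t)\bigl[h(v)+\varphi(v,\dot v)\bigr]+f(t)H(v)\Bigr)dt.$$
For $\ell=1$ and $a=\alpha$, this is the action of [1] up to an additive constant.

We now take speed as the independent variable. Let $D(c)=\int_0^c dx/b(x)$.

**Definition 2.1.** A *profile* is a left-continuous integrable function $\tau:(0,V]\to[0,\infty)$ such that $\tau+D$ is non-increasing. Its *pace* is the a.e. derivative $p=-\tau'$, and its *distance* is $|\tau|=\int_0^V\tau$.

Equivalently, $\tau(c)=\mu([c,V])$ for a measure $\mu=p\,dc+\mu_s$ on $(0,V]$ with finite first moment, where $p\ge1/b$ and $\mu_s$ is singular. Profiles are strictly decreasing. They are closed under convex combinations, maxima and minima.

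The profile of a trajectory $v$ is $\tau(c)=\operatorname{Leb}\{t:v(t)\ge c\}$, and $|\tau|=\int v$. Let $t_c$ be the first time at which $v=c$. For a.e. $c$, the area formula gives
$$t_c\le\tau(c),\qquad \dot v(t_c)<0,\qquad p(c)=\sum_{v(t)=c}\frac1{|\dot v(t)|}\ge\frac1{|\dot v(t_c)|}\ge\frac1{b(c)}.\tag{2.1}$$
The measure $\mu_s$ records the time spent with $\dot v=0$ and $v>0$. In particular it has an atom of size $\tau(V)$ at $V$.

Conversely, every profile belongs to exactly one non-increasing trajectory, namely $v(t)=\max\{c:\tau(c)\ge t\}$, with $\max\emptyset=0$. This obeys the braking limit because $D\circ v$ is $1$-Lipschitz. We identify profiles with non-increasing trajectories.

Define
$$\Psi(c,p)=w(c)+p\,\varphi(c,-1/p),\qquad p\ge1/b(c).$$
This is the cost of losing a unit of speed at pace $p$ and regaining it later. It is bounded and non-negative. In $p$ it is continuous and convex, being a perspective of a convex function. It is also non-increasing in $p$, because $\varphi(c,-z)/z$ is non-decreasing in $z$. Put
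$$\Sigma(\tau)=\int_0^V\bigl[G(\tau)\Psi(c,p)+k(c)U(\tau)\bigr]dc .$$

**Lemma 2.2.** *If $v$ has profile $\tau$, then $S(v)\ge\Sigma(\tau)$. Equality holds if $v$ is non-increasing. If equality holds, then $v$ is non-increasing on $[0,q)$.*

*Proof.* The set $\{v\ge c\}$ has measure $\tau(c)$, and $G$ and $f$ are non-increasing. Hence
$$\int G\,h(v)\,dt=\int_0^V k(c)\int_{\{v<c\}}G\,dt\,dc\ge\int_0^V k\,U(\tau)\,dc,\tag{2.2}$$
and likewise $\int fH(v)\,dt\ge\int wG(\tau)\,dc$. Keeping only the first crossing in the area formula, and then using (2.1),
$$\int G\,\varphi(v,\dot v)\,dt\ge\int_0^V G(t_c)\frac{\varphi(c,\dot v(t_c))}{|\dot v(t_c)|}\,dc\ge\int_0^V G(\tau)\,p\,\varphi(c,-1/p)\,dc.$$
All of these are equalities when $v$ is non-increasing.

Since $k>0$ and $G$ is strictly decreasing on $[0,q)$, equality in (2.2) forces $\{v\ge c\}$ and $[0,\tau(c)]$ to agree within $[0,q)$, up to null sets, for a.e. $c$. So $v$ agrees there with the non-increasing trajectory of $\tau$. ∎

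## 3 Existence of an optimal trajectory

**Lemma 3.1.** *Any sequence of profiles with $|\tau_i|\le d$ has a subsequence converging a.e. to a profile $\tau$ with $|\tau|\le d$ and $\Sigma(\tau)\le\liminf\Sigma(\tau_i)$. The corresponding trajectories converge pointwise.*

*Proof.* We may assume that $\Sigma(\tau_i)$ converges to its lower limit. Since $\tau_i(c)\le d/c$, Helly's theorem gives a subsequence converging to a profile $\tau$ at its continuity points. Fatou's lemma gives $|\tau|\le d$. The inverse functions converge because $\tau$ is strictly decreasing. By bounded convergence,
$$\lim\Sigma(\tau_i)=\lim\int_0^V\bigl[G(\tau)\Psi(c,p_i)+kU(\tau)\bigr]dc.$$

Komlós's theorem [4] says that a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.e. to an integrable function. As $\int c\,p_i\,dc\le d$, we may assume that the Cesàro means of the $p_i$ converge a.e. to some $\bar p\ge1/b$. For continuity points $c<c'$, Fatou's lemma gives $\int_c^{c'}\bar p\le\tau(c)-\tau(c')$. So $\bar p\le p$ a.e. Since $\Psi$ is bounded, and is convex, continuous and non-increasing in the pace,
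$$\lim\int G(\tau)\Psi(c,p_i)\,dc\ge\int G(\tau)\Psi(c,\bar p)\,dc\ge\int G(\tau)\Psi(c,p)\,dc.\qquad∎$$

**Theorem 3.2.** *An optimal trajectory exists for each $d\ge d_0$. If $d<d_1$, every optimal trajectory is non-increasing and covers distance $d$. If also $q<\infty$, it brakes at the maximum rate from time $q$ until it stops.*

*Proof.* The profile $D(V)-D$ has distance $d_0$. So Lemmas 2.2 and 3.1 give existence, and the profile $\tau$ of any optimal $v$ minimises $\Sigma$ subject to $|\tau|\le d$.

Let $d<d_1$. Then $\tau<q$ on an interval of speeds, since otherwise $|\tau|\ge d_0+Vq$. Hence $\Sigma(\tau+s)<\Sigma(\tau)$ for all $s>0$, which forces $|\tau|=d$.

By Lemma 2.2, $v$ is non-increasing on $[0,q)$. If it did not brake fully after time $q$, making it do so would give an optimal trajectory covering less than $d$. ∎

We write $m(d)$ for the minimal cost.

## 4 Finding the optimal trajectory

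### 4.1 Mixing two trajectories

The quantity $U(\tau(c))=\mathbb E(T-\tau(c))_+$ is the expected time spent below speed $c$ while the light is red. When the hazard rate is non-increasing, the problem is convex in this variable.

**Lemma 4.1.** *Suppose that $\rho$ is non-increasing, or that the braking cost is linear. Then $m$ is convex on $[d_0,\infty)$. On $[d_0,d_1)$ it is strictly convex and the optimal trajectory is unique.*

*Proof.* Let $\tau_0,\tau_1$ be optimal profiles for $d',d''$. Let $0<\theta<1$ and $d=(1-\theta)d'+\theta d''$. We show that
$$m(d)\le(1-\theta)m(d')+\theta m(d''),$$
with strict inequality if $\tau_0\ne\tau_1$ and $d',d''<d_1$. Taking $d'=d''$ then gives uniqueness.

Suppose first that $\rho$ is non-increasing, so that $q=\infty$. Define $\tau$ by
$$U(\tau)=(1-\theta)U(\tau_0)+\theta U(\tau_1).\tag{4.1}$$
It is non-increasing and left-continuous. As $U$ is decreasing and strictly convex, $\tau\le(1-\theta)\tau_0+\theta\tau_1$, with strict inequality wherever $\tau_0\ne\tau_1$.

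The derivative of $G\circ U^{-1}$ is $\rho\circ U^{-1}$, which is non-decreasing. So $G\circ U^{-1}$ is convex, and
$$G(\tau)\le\bar G:=(1-\theta)G(\tau_0)+\theta G(\tau_1).$$
Differentiating (4.1) gives $G(\tau)p=\bar G\bar p$ a.e., where
$$\bar p=\frac{(1-\theta)G(\tau_0)p_0+\theta G(\tau_1)p_1}{\bar G}.$$
Therefore $p\ge\bar p\ge1/b$, and $\tau$ is a profile. Since $\Psi$ is non-negative, non-increasing and convex,
$$G(\tau)\Psi(c,p)\le\bar G\,\Psi(c,\bar p)\le(1-\theta)G(\tau_0)\Psi(c,p_0)+\theta G(\tau_1)\Psi(c,p_1).$$
Together with (4.1), this gives $\Sigma(\tau)\le(1-\theta)\Sigma(\tau_0)+\theta\Sigma(\tau_1)$. If $\tau_0\ne\tau_1$ then $|\tau|<d$, so $m(d)<\Sigma(\tau)$ by Theorem 3.2.

Suppose instead that the braking cost is linear. Then $\Psi$ does not depend on $p$, so $\Sigma$ is convex in $\tau$, and we take $\tau=(1-\theta)\tau_0+\theta\tau_1$. By Theorem 3.2, distinct optimal trajectories for distances below $d_1$ differ before time $q$. Hence $\tau_0\wedge q\ne\tau_1\wedge q$ on a set of positive measure, and there the convexity inequality for $U$ is strict. ∎

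**Corollary 4.2.** *Under either hypothesis of Lemma 4.1, $v_d\le v_{d'}$ whenever $d_0\le d<d'<d_1$.*

*Proof.* Let $\tau,\tilde\tau$ be the optimal profiles for $d,d'$, and let $\delta=\int(\tau-\tilde\tau)_+$. Their paces agree a.e. on $\{\tau=\tilde\tau\}$, so
$$m(d-\delta)+m(d'+\delta)\le\Sigma(\tau\wedge\tilde\tau)+\Sigma(\tau\vee\tilde\tau)=\Sigma(\tau)+\Sigma(\tilde\tau)=m(d)+m(d').$$
If $\delta>0$, the convex function $m$ must then be affine on $[d-\delta,d'+\delta]$, contradicting Lemma 4.1. ∎

### 4.2 Pressure and thrust

Given a profile $\tau$ and a *price of distance* $\lambda$, define the *pressure* and the *thrust* by
$$P(c)=\lambda-k(c)G(\tau(c))-f(\tau(c))\Psi(c,p(c)),\qquad N(c)=\int_0^cP(x)\,dx.$$

**Definition 4.3.** A profile is an *equilibrium* if, for some $\lambda>0$:

(E1) $N\ge0$ on $[0,V]$, and $N=0$ almost everywhere with respect to $\mu_s$;

(E2) for a.e. $c$, the pace $p(c)$ minimises $G(\tau(c))\Psi(c,x)+N(c)x$ over $x\ge1/b(c)$.

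Thus the car holds a speed only where the thrust vanishes, and greater thrust means harder braking. In particular, either $\tau(V)=0$ or $N(V)=0$. These conditions are a form of Pontryagin's principle, with speed in place of time.

**Proposition 4.4.** *For any car and any $d\in(d_0,d_1)$, every optimal profile is an equilibrium.*

*Proof.* Let $\tau$ be optimal. For another profile $\tilde\tau$, put
$$\Lambda(\tilde\tau)=\int_0^V\Bigl(G(\tau)\Psi(c,\tilde p)-\bigl[kG(\tau)+f(\tau)\Psi(c,p)\bigr]\tilde\tau\Bigr)dc.$$
Let $\tau_\theta=(1-\theta)\tau+\theta\tilde\tau$. By convexity of $\Psi$,
$$\Sigma(\tau_\theta)\le\int_0^V\Bigl(G(\tau_\theta)\bigl[(1-\theta)\Psi(c,p)+\theta\Psi(c,\tilde p)\bigr]+kU(\tau_\theta)\Bigr)dc,$$
with equality at $\theta=0$. Since $\tau$ is strictly decreasing, $G$ is differentiable at $\tau(c)$ for a.e. $c$. By dominated convergence, the right side has derivative $\Lambda(\tilde\tau)-\Lambda(\tau)$ at $\theta=0$. Hence $\tau$ minimises the convex functional $\Lambda$ subject to $|\tilde\tau|\le d$.

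This single linear constraint can be satisfied strictly, because $d>d_0$. The multiplier theorem for convex problems [6, §8.3] therefore gives $\lambda\ge0$ such that $\tau$ minimises $\Lambda(\tilde\tau)+\lambda|\tilde\tau|$ over all profiles. By Fubini's theorem,
$$\Lambda(\tilde\tau)+\lambda|\tilde\tau|=\int_0^V\bigl[G(\tau)\Psi(c,\tilde p)+N\tilde p\bigr]dc+\int N\,d\tilde\mu_s .\tag{4.2}$$
Adding an atom to $\mu_s$ shows that $N\ge0$. Deleting $\mu_s$ then gives the rest of (E1). Replacing $p$ by $1/b+x$ on an arbitrary Borel set, for rational $x\ge0$, gives (E2). Finally, $N(V)\ge0$ implies $\lambda V\ge\int kG(\tau)\,dc>0$. ∎

For an equilibrium, at speeds where $G(\tau)>0$, write
$$n=\frac N{G(\tau)},\qquad A(c)=\Psi(c,p(c))+n(c)p(c)=\min_{x\ge1/b(c)}\bigl[\Psi(c,x)+n(c)x\bigr]\ge0\quad\text{a.e.}$$

**Proposition 4.5.** *An equilibrium $\tau$ with price $\lambda$ is optimal for $d=|\tau|$ in each of these cases:*

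*(i) the braking cost is linear;*

*(ii) $\rho$ is non-increasing;*

*(iii) $\tau(0+)<q$ and $f(\tau)A<\lambda$ a.e.*

*In cases (ii) and (iii) it is the only optimal profile.*

*Proof.* It suffices to show that $\tau$ minimises $J=\Sigma+\lambda|\cdot|$ over all profiles, and does so uniquely in cases (ii) and (iii).

In case (i), convexity of $G$ and $U$ gives $\Sigma(\tilde\tau)-\Sigma(\tau)\ge\Lambda(\tilde\tau)-\Lambda(\tau)$. Conditions (E1) and (E2) say that $\tau$ minimises (4.2), so we are done.

In the other cases $G(\tau)>0$ on $(0,V]$. The function $1/G(\tau)$ is locally of bounded variation, and the singular part of its derivative is absolutely continuous with respect to $\mu_s$. Since $N$ is Lipschitz and vanishes $\mu_s$-a.e., the product rule shows that $n$ is locally absolutely continuous on $(0,V]$. It also gives
$$B:=k+n'=\frac{\lambda-Af(\tau)}{G(\tau)}\quad\text{a.e.}\tag{4.3}$$

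Let $\tilde\tau$ be any profile, and put $\tilde u=U(\tilde\tau)$. This function is non-decreasing, with $\tilde u'=G(\tilde\tau)\tilde p$ a.e. The definition of $A$ gives $G(\tilde\tau)\Psi(c,\tilde p)\ge AG(\tilde\tau)-n\tilde u'$. Also, for $\varepsilon>0$,
$$\int_\varepsilon^V n\tilde u'\,dc\le\int_{[\varepsilon,V)}n\,d\tilde u\le n(V)U(0)-n(\varepsilon)\tilde u(\varepsilon)-\int_\varepsilon^V n'\tilde u\,dc.$$
By (E1) and (E2), all three inequalities are equalities when $\tilde\tau=\tau$. Let $J_\varepsilon$ denote $J$ with the integrals restricted to $[\varepsilon,V]$, and set
$$g_c(t)=A(c)G(t)+B(c)U(t)+\lambda t .$$
We obtain
$$J_\varepsilon(\tilde\tau)-J_\varepsilon(\tau)\ge\int_\varepsilon^V\bigl[g_c(\tilde\tau(c))-g_c(\tau(c))\bigr]dc-n(\varepsilon)U(\tau(\varepsilon)).\tag{4.4}$$

By (4.3), the right derivative $g_c'=\lambda-Af-BG$ vanishes at $\tau(c)$. In case (ii), $g_c'/G=\lambda/G-A\rho-B$ is strictly increasing. In case (iii) we have $B>0$, so $g_c'$ is non-decreasing, and strictly increasing on $[0,q)$. Either way, $\tau(c)$ is the unique global minimiser of $g_c$ for a.e. $c$.

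It remains to make the last term of (4.4) tend to zero along some sequence $\varepsilon\downarrow0$. If $\tau(0+)<q$, then $n(\varepsilon)\to0$. Otherwise we are in case (ii) with $\tau(0+)=\infty$, so $U(\tau(\varepsilon))\to0$. If $n\ge1$ on some interval $(0,c')$, then on that interval $\mu_s=0$ by (E1) and $p\le1/b+\sup\Psi$ by (E2). This would make $\tau$ bounded. So $n(\varepsilon)<1$ along a sequence tending to zero, as required. ∎

We have now proved Theorem 1.2, and all of Theorem 1.1 except that each of (b) and (c) implies (a).

### 4.3 Who slams the brakes?

For a linear braking cost, the pressure is the value along the trajectory of a fixed field,
$$\Pi(t,c)=\lambda-k(c)G(t)-\Psi(c)f(t),$$
which is non-decreasing in $t$. Its zero isobar $t=\tau_{EL}(c)$ is the Euler–Lagrange curve. The curve cannot be followed at speeds where $\tau_{EL}+D$ is increasing.

**Theorem 4.6.** *Let $b$ be continuous, and let $v$ be optimal for some $d\in(d_0,d_1)$, with profile $\tau$ and price $\lambda$.*

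*(a) Suppose that the braking cost is linear and $\tau(V)>0$. Suppose that for $0<c<V$ the pressure $\Pi(t,c)$ has the sign of $t-\tau_{EL}(c)$, where $\tau_{EL}\in C^1[0,V]$. Suppose finally that $Y=\tau_{EL}+D$ has $Y'>0$ on $(0,v_\beta)$ and $Y'<0$ on $(v_\beta,V)$, for some $v_\beta\in(0,V)$.*

*Then there is $v_c\in(v_\beta,V]$ such that the car cruises, follows the Euler–Lagrange curve down to $v_c$, and then brakes at the maximum rate until it stops. If $v_c<V$, the deceleration jumps upwards at $v_c$.*

*(b) Suppose instead that $\varphi$ is jointly continuous, and strictly convex in $z$ on $[-b(c),0]$. Then $\dot v$ is continuous on $[0,q)$.*

*Proof.* (a) We have $N(0)=N(V)=0$. The function $X=\tau+D$ is non-increasing, and $N'$ has the sign of $X-Y$ a.e. Let $(c',c'')$ be a component of $\{N>0\}$. By (E1) and (E2), $X$ equals a constant $x$ on it.

The thrust rises from zero at $c'$ and returns to zero at $c''$. So this interval contains points $c_1<c_2$, arbitrarily close to $c'$ and $c''$ respectively, with
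$$Y(c_1)<x<Y(c_2).$$
This forces $c_1<v_\beta$, so $Y<x\le X$ on $(0,c_1)$. Thus $N$ is strictly increasing there, and $c'=0$. Hence $\{N>0\}$ has at most one component. It is not empty, since $X=Y$ a.e. is impossible on $(0,v_\beta)$.

Write the component as $(0,v_c)$. On $(v_c,V)$ we have $N=0$, so $\tau=\tau_{EL}$. If $v_c<V$, then
$$Y(v_c)=X(v_c+)\le x<Y(c_2)$$
for points $c_2<v_c$ arbitrarily close to $v_c$. It follows that $x=Y(v_c)$, so the two phases join, and that $v_c>v_\beta$. Then $Y'(v_c)<0$, so the deceleration just before the switch is $1/|\tau_{EL}'(v_c)|<b(v_c)$.

(b) For $n>0$, let $z(c,n)$ minimise $(\varphi(c,-z)+n)/z$ over $0<z\le b(c)$. It is unique, because this expression is strictly convex in $1/z$. For $n=0$ the expression is strictly increasing in $z$ and has no minimiser; put $z(c,0)=0$.

This function is continuous. Indeed, let $(c_i,n_i)\to(c,n)$ and $z(c_i,n_i)\to z^*$. If $z^*>0$, then $z^*$ solves the limiting problem, so $n>0$ and $z^*=z(c,n)$. If $z^*=0$ then $n=0$, since otherwise the minimal values would be unbounded.

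For a.e. $t<q$,
$$\dot v(t)=-z\bigl(v(t),\,N(v(t))/G(t)\bigr).$$
This follows from (E2) where $\dot v\ne0$, and from (E1) and $N(0)=0$ where $\dot v=0$. The right side is continuous in $t$. ∎

## 5 When the hazard rate rises

The next theorem completes the proof of Theorem 1.1.

**Theorem 5.1.** *Suppose that $\rho$ is not non-increasing. Then some car has an equilibrium that is not optimal. Moreover, for some car and some $d\in(d_0,d_1)$, there are two optimal trajectories that differ before time $q$.*

*Proof.* There is a time $t_1\in(0,q)$ at which $f$ is differentiable and
$$f(t_1)^2+G(t_1)f'(t_1)>0.\tag{5.1}$$
Otherwise $(\log f)'\le(\log G)'$ a.e. on $(0,q)$. As $\log f$ is non-increasing and $\log G$ is locally absolutely continuous, $\log\rho$ would then be non-increasing.

*Step 1: a family of cars.* Fix $\sigma>0$ with $[t_1-\sigma,t_1+\sigma]\subset(0,q)$, and put $\lambda=2+(1+2\sigma)f(0)$. Let $\eta\in(0,1/4)$ be small, with $f$ continuous at $t_1-\sigma\eta$. Set $V=1$, $c_1=1-\eta$ and
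$$\tau^\circ(c)=t_1+\sigma(c_1-c),\qquad d=|\tau^\circ|.$$
For $c<c_1$ let $b=2/\sigma$ and $B=2$. For $c\ge c_1$ let $b=1/\sigma$ and $B=1$. Then $\tau^\circ$ is a profile and $d_0<d<d_1$. Define
$$A=\frac{\lambda-BG(\tau^\circ)}{f(\tau^\circ)},\qquad\text{so that}\qquad 1+2\sigma\le A\le\frac{\lambda}{f(t_1+\sigma)}.$$
For each $s\ge0$, let
$$\Psi_s(c,p)=\begin{cases}A(c)-c\min(p,2\sigma),&c<c_1,\\ A(c)+s,&c\ge c_1.\end{cases}$$
This comes from a car. Take $a=1$ and $\ell=1+\varphi$, where for $z>0$
$$\varphi(c,z)=0,\qquad\varphi(c,-z)=z\bigl(\Psi_s(c,1/z)-(1-c)\bigr).$$
This $\varphi$ is non-negative and convex in its second variable, and we have $k=1$ and $w=1-c$.

The function $g_c=A(c)G+B(c)U+\lambda t$ is convex in $t$ and minimal at $\tau^\circ(c)$. For any profile, use $\min(p,2\sigma)\le p$ and integrate by parts on $(0,c_1)$ as in Proposition 4.5. This gives
$$J_s(\tau):=\Sigma_s(\tau)+\lambda|\tau|\ge\int_0^1g_c(\tau)\,dc-c_1U(\tau(c_1))+s\int_{c_1}^1G(\tau)\,dc.\tag{5.2}$$
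Equality holds for Lipschitz profiles with $p\le2\sigma$.

*Step 2: for small $\eta$, the profile $\tau^\circ$ is optimal for no $s$.* Let $y$ equal $1$ on $[c_1,1]$, equal $-\delta$ on $[0,c_1-\eta]$, and be linear in between. Choose $\delta$ so that $\int y=0$; then $\delta=O(\eta)$. For small $|\varepsilon|$, the function $\tau^\circ+\varepsilon y$ is a profile of distance $d$ giving equality in (5.2). So $J_s(\tau^\circ+\varepsilon y)=K(\varepsilon)+R(\varepsilon)$, where
$$K(\varepsilon)=\int_0^1g_c(\tau^\circ+\varepsilon y)\,dc,$$
$$R(\varepsilon)=-c_1U(t_1+\varepsilon)+\frac s\sigma\bigl[U(t_1-\sigma\eta+\varepsilon)-U(t_1+\varepsilon)\bigr].$$
Since $K'(0)=0$, optimality requires $R'(0)=0$. This means
$$s=s_\eta:=\frac{c_1G(t_1)}{\int_{c_1}^1f(\tau^\circ)\,dc}.$$
As $\eta\to0$ we have $\eta s_\eta\to G(t_1)/f(t_1)$. So for $s=s_\eta$,
$$R''(0)=-c_1f(t_1)+\frac{s_\eta}\sigma\bigl[f(t_1-\sigma\eta)-f(t_1)\bigr]\longrightarrow-f(t_1)-\frac{G(t_1)f'(t_1)}{f(t_1)},$$
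which is negative by (5.1).

To bound $K$, write $\Delta_xG(t)=G(t+x)+G(t-x)-2G(t)$. By convexity this increases with $|x|$, and for $0<x<t'<t''$,
$$\int_{t'}^{t''}\Delta_xG(t)\,dt\le x^2\bigl[f(t'-x)-f(t''+x)\bigr].$$
Also $\Delta_xU\le f(0)x^2$. Apply these bounds separately on $[0,c_1-\eta]$, where $|y|=\delta$, and on $[c_1-\eta,1]$, where $|y|\le1$. For $0<\varepsilon<\sigma\eta$ we get
$$\Delta_\varepsilon K(0)\le C\varepsilon^2\bigl[\delta^2+\eta+f(t_1-2\sigma\eta)-f(t_1+2\sigma\eta)\bigr],$$
with $C$ independent of $\eta$. The bracket tends to zero with $\eta$. We may therefore fix $\eta$ so that, when $s=s_\eta$, we have $\Delta_\varepsilon(K+R)(0)<0$ for all small $\varepsilon>0$. Then one of $\tau^\circ\pm\varepsilon y$ is cheaper than $\tau^\circ$.

For $s=s_\eta$, the pressure along $\tau^\circ$ is $G(\tau^\circ)+c\sigma f(\tau^\circ)$ below $c_1$ and $-s_\eta f(\tau^\circ)$ above it. So $N=cG(\tau^\circ)$ on $[0,c_1]$, and $N$ then decreases to $N(1)=0$. Conditions (E1) and (E2) hold, so $\tau^\circ$ is an equilibrium that is not optimal.

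*Step 3: two optimal trajectories.* Let $v$ be optimal for the car $s$, with profile $\tau$. Compare each of the three terms on the right of (5.2) with its value at $\tau^\circ$.

- The first is never smaller.
- If $v(t_1)\ge c_1$, then $\tau(c_1)\ge t_1$, so the second is not smaller.
- If $v(t_1)\le c_1$, the braking limit gives $\tau\le\tau^\circ$ on $(c_1,1]$, so the third is not smaller.

If none were smaller, $\tau^\circ$ would be optimal, contrary to Step 2. Hence $v(t_1)\ne c_1$ for every $s$, and $v(t_1)<c_1$ when $s=0$.

For large $s$ we have $v(t_1)>c_1$. Otherwise $\Sigma_s(\tau)\ge s\int_{c_1}^1G(\tau^\circ)$. For a fixed small $\varepsilon>0$ and large $s$, this exceeds
$$\Sigma_s(\tau^\circ+\varepsilon y)=\Sigma_0(\tau^\circ+\varepsilon y)+s\int_{c_1}^1G(\tau^\circ+\varepsilon)\,dc.$$

Consider the set of $s$ for which some optimal trajectory has $v(t_1)\le c_1$, and the set for which one has $v(t_1)\ge c_1$. Both are closed, by Lemma 3.1 and the bound $|\Sigma_s-\Sigma_{s'}|\le|s-s'|$. They are non-empty and cover $[0,\infty)$, so they meet. At a common point there is one optimal trajectory with $v(t_1)<c_1$ and another with $v(t_1)>c_1$. ∎

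## 6 The Uniform case

Let $T$ be Uniform on $(0,q)$, as it is for a fixed-time light seen at a random moment of its red phase. Theorem 5.1 applies here. However, the trouble it describes is confined to cars that are still moving close to time $q$.

**Proposition 6.1.** *For any car, put*
$$t_*=V\Bigl(\frac{\sup\Psi}{h(0)}+\frac1{\inf b}\Bigr).$$
*An equilibrium that stops before time $q-t_*$ is the unique optimal trajectory for its distance.*

*Proof.* We have $f(\tau)=1/q$ and $G(\tau)>t_*/q$. From $N(V)\ge0$ we get $\lambda V>h(0)t_*/q$. From $N\le\lambda V$ we get $n/q<\lambda V/t_*$. Since $A\le\sup\Psi+n/\inf b$, it follows that $A/q<\lambda$. Now apply Proposition 4.5(iii). ∎

### 6.1 Fuel and rolling resistance

Take the standard car with constants $a=\alpha$, $b=\beta$ and $0<r<\min(\alpha,\beta)$, and suppose that $0\le\nu\alpha V<1$. Then
$$k=\frac1V,\qquad w(c)=\frac{V-c}{\alpha V},\qquad\Psi(c,p)=w(c)+\nu c\,(1-rp)_+.$$
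Define
$$k_1=\frac1V+\nu r,\qquad c_*=\frac V{1-\nu\alpha V},\qquad\gamma=\alpha\,\frac{1+\nu rV}{1-\nu\alpha V},$$
so that $w(c)+\nu c=k_1(c_*-c)/\gamma$.

Consider a Lipschitz profile with $p\le1/r$, and put $Z=N-\nu rc\,G(\tau)$. For any distribution of $T$, differentiation gives
$$Z(0)=0,\qquad Z'=\lambda-k_1\Bigl[G(\tau)+\frac{c_*-c}{\gamma}f(\tau)\Bigr].\tag{6.1}$$
The function minimised in (E2) has slope $Z$ for $x<1/r$ and slope $N$ for $x>1/r$. So the profile is an equilibrium if $\lambda>0$, $N(V)=0$, and
$$Z\ge0\text{ where }p=\tfrac1\beta,\qquad Z=0\text{ where }\tfrac1\beta<p<\tfrac1r,\qquad Z\le0\le N\text{ where }p=\tfrac1r.\tag{6.2}$$

**Proposition 6.2.** *Suppose that $\gamma\le\beta$. Cruise until a time $t_0\in[0,q)$, coast down to the speed*
$$c_b=V-V\sqrt{\frac{2\nu r\,(q-t_0)}{1/r-1/\alpha+2\nu V}},$$
*and then decelerate at the constant rate $\gamma$. If $c_b\ge0$ and the car stops before time $q$, this is the unique optimal trajectory for the distance it covers.*

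*Proof.* Let $t_s$ be the stopping time, and take $\lambda=k_1(q-t_s+c_*/\gamma)/q$. Then (6.1) reads $Z'=k_1(\tau-t_s+c/\gamma)/q$, so
$$Z(c)=-\frac{k_1}{2q}\Bigl(\frac1r-\frac1\gamma\Bigr)(c-c_b)_+^2.$$
Since $Vk_1(1/r-1/\gamma)=1/r-1/\alpha+2\nu V$, the formula for $c_b$ says exactly that $N(V)=0$.

On $(c_b,V)$ we have $N''=(1/\alpha-1/r)/(qV)<0$. As $N(c_b)\ge0$, it follows that $N\ge0$ there. So (6.2) holds.

Finally, $Z\le0$ means $n\le\nu rc$. Therefore $A\le w+n/r\le k_1c_*/\gamma<q\lambda$, and Proposition 4.5(iii) applies. ∎

For $\nu=0$ this is the rule of [1], to decelerate at rate $\alpha$. A fuel price inserts a coasting phase and makes the final braking harder. For example, take $V=14$, $\alpha=2$, $\beta=6$, $r=0.15$, $\nu=0.015$ and $q-t_0=60$, in SI units. The car coasts for about 19 seconds, down to 11.2 m/s, and then brakes at 3.6 m/s².

### 6.2 An engine that fades with speed

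Let $\ell=1$, $a(c)=\alpha/(1+c/c_0)$ and $b=\beta\ge\alpha$, where $c_0>0$. For $t<q$ we have $\Pi=(t-\tau_{EL}(c))/(qV)$, with
$$\tau_{EL}(c)=q-\lambda qV+\frac{(V-c)(1+c/c_0)}{\alpha}.$$
So $Y$ is a concave parabola with its peak at $v_\beta=(V-c_0+\alpha c_0/\beta)/2$. Suppose that $v_\beta>0$. The balance of forces $\int_0^{v_c}(Y(v_c)-Y(c))\,dc=0$ gives
$$v_c=\tfrac32\,v_\beta<V.$$
The integrand is first positive and then negative, so the thrust is non-negative.

Hence cruising, following the Euler–Lagrange curve down to $v_c$, and then braking fully is an equilibrium whenever the car stops before time $q$. It is the unique optimum by Theorem 1.2. So this car slams the brakes even at a Uniform light, where the constant-rate car of [1] never switches from the Euler–Lagrange curve to harder braking.

## 7 The Exponential case

Now let $G(t)=e^{-\rho t}$. Theorem 1.1 applies to every car, so any equilibrium we can write down is the answer. We do this for the car of Section 6.1.

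With $M=c_*+\gamma/\rho$, equation (6.1) becomes
$$Z'=\lambda-\frac{k_1\rho}{\gamma}(M-c)e^{-\rho\tau}.$$
The Euler–Lagrange curves, on which $Z'=0$, satisfy $\dot v=-\rho(M-v)$. They are too steep for the brakes below the speed $v_\beta=M-\beta/\rho$.

If $v_\beta\le0$, put $v_c=0$. Otherwise let $y(c)=(M-c)e^{\rho c/\beta}$, which increases up to $v_\beta$ and then decreases, and define $v_c>0$ by
$$v_c\,y(v_c)=\int_0^{v_c}y(c)\,dc.\tag{7.1}$$
The difference of the two sides has derivative $v_c\,y'(v_c)$ and is negative at $M$. So there is exactly one positive root, and it lies in $(v_\beta,M)$.

**Proposition 7.1.** *Suppose that $c_b\in[v_c,V]$ solves*
$$\frac{k_1\rho}\gamma\int_{c_b}^V\Bigl[(M-c)e^{\rho(c-c_b)/r}-(M-c_b)\Bigr]dc=\nu rV\,e^{\rho(V-c_b)/r}.\tag{7.2}$$
*Cruise for any length of time, coast down to $c_b$, follow an Euler–Lagrange curve down to $v_c$, and brake fully until the car stops. This is the unique optimal trajectory for the distance it covers.*

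*Proof.* On $[v_c,c_b]$ the deceleration $\rho(M-c)$ lies in $[\gamma,\beta]$, and $\gamma\ge\alpha>r$. So the trajectory is admissible and has $p\le1/r$. Take $\lambda=(k_1\rho/\gamma)(M-c_b)e^{-\rho\tau(c_b)}$, so that $Z'=0$ on $[v_c,c_b]$.

On $(0,v_c)$, $Z'$ is a fixed positive multiple of $y(v_c)-y(c)$. This is first positive and then negative, and its integral is zero by (7.1). So $Z\ge0$ on $[0,v_c]$ and $Z=0$ on $[v_c,c_b]$.

On $(c_b,V)$, $Z'$ is $-(k_1\rho/\gamma)e^{-\rho\tau(c_b)}$ times the integrand in (7.2). That integrand is non-negative because $\rho(M-c)>r$. So $Z\le0$, and (7.2) says that $N(V)=0$.

On the same interval, $N'=\lambda-(k+\rho w)G(\tau)$, so
$$N''=-\rho\,G(\tau)\Bigl[\frac{k+\rho w}r-\frac k\alpha\Bigr]<0.$$
As $N(c_b)\ge0$, we get $N\ge0$. Thus (6.2) holds, and Proposition 4.5(ii) applies. ∎

For $\nu=0$ we have $c_b=V$ and $M=V+\alpha/\rho$, and (7.1) reduces to the equation for the switching speed in [1, §6.1]. If that speed is below $V$, then (7.2) has a root in $(v_c,V)$ for all small $\nu>0$, by the intermediate value theorem. Neither switching speed depends on the length of the cruise. Fuel and resistance enter the equation for $v_c$ only through the constant $M$.

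## 8 Discussion

The tank picture of [1] does not rely on the action being convex in the velocity. With a linear braking cost, the problem is convex in the time at which each speed is given up. With a non-increasing hazard rate, it is convex for every car in the expected time spent below each speed. If the hazard rate rises anywhere, some car has two different optimal trajectories.

Three questions remain. First, the cars of Section 5 are built for the purpose, and we do not know whether a standard car with realistic parameters can have two optimal trajectories at a Uniform light. By Proposition 6.1, both would have to stop no earlier than time $q-t_*$. Second, a car that starts below its cruising speed may begin by accelerating, and our argument does not handle the choice of its top speed. Third, a limit on the jerk is not covered by the mixing argument, so the part of the prediction in [1] that concerns jerk is still open.
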